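\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\cost}{\operatorname{cost}}

\title{A Simple Local Search Proof for\\ Constrained $k$-Center Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained $k$-center clustering, must-link (ML) sets have to stay
together and cannot-link (CL) sets have to be spread over different clusters.
The main theorem of \citet{jia2026} asserts that a local search attains the
best possible approximation ratio of $2$ when the CL sets are disjoint. We
give a short, self-contained proof that local search attains this ratio. Our
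search starts from any $k+1$ points and pushes them apart, and the ratio
follows from one application of the pigeonhole principle when it stops. It
makes at most $k$ swaps, never guesses the optimal radius, and takes
$O(n^2+nk^3)$ time in total. A change of algorithm is necessary: we give a
$15$-point instance on which the algorithm of Jia et al., as stated, can
return $k+1$ centers.
\end{abstract}

\section{Introduction}

The $k$-center problem asks for $k$ centers among $n$ points of a metric space
that minimize the largest distance from a point to its center. It has short
$2$-approximations \citep{gonzalez1985,hochbaum1985}, and no smaller ratio is
possible in polynomial time unless $\mathcal{P}=\mathcal{NP}$ \citep{hsu1979}.

Background knowledge about the data is often expressed by must-link (ML) and
cannot-link (CL) constraints \citep{wagstaff2000}. A point may then be unable
to join its nearest center, and with arbitrary CL constraints even feasibility
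is $\mathcal{NP}$-hard \citep{davidson2007}. We show that for disjoint CL sets
the classical pigeonhole argument still gives ratio $2$, once it is combined
with a single augmenting-path search.

\paragraph{Related Work}
\citet{guo2024,guo2025} obtained the first $2$-approximation for disjoint CL
sets, and theirs is the simplest earlier proof we know. They guess a distance
threshold and enlarge the center set by exchanging along a Hall violator,
which they call a \emph{reverse dominating set} (RDS). Their proof has four
parts:
(i) an induction showing that the centers stay in distinct optimal clusters;
(ii) Hall's theorem, which gives feasibility when no RDS remains;
(iii) the computation of a maximum RDS, by an integral linear program or by a
maximum matching followed by an alternating search; and
(iv) a binary search for the threshold, at $O(nk^3)$ time per guess.

\citet{jia2026} asked whether local search can reach the same ratio. Their
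algorithm builds a feasible center set for a threshold $\eta$, called a
\emph{dominating matching set} (DMS), and then repeatedly replaces two centers
by one. Their main theorem (Thm.~9) says that at most $k$ centers remain
whenever $\eta$ is at least twice the optimal radius. The stated runtime is
$O(n^2k^{4.5})$ per threshold.

We borrow several ideas. The lower bound from $k+1$ distant points is that of
\citet{gonzalez1985}. Without constraints, replacing an endpoint of a closest
pair by a distant point is a known way to relate dispersion to $k$-center
\citep[see][App.~C]{boehmer2025}. Exchanging centers for a larger part of one
CL set, and measuring two ML sets by their farthest pair, both come from
\citet{guo2025}. The same exchange underlies Berge's maximum stable set lemma
\citep[see][]{levit2014}. The search in Lem.~\ref{lem:swap} is the bottleneck
augmenting-path method of \citet{derigs1978}. We prove everything we need from
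these sources.

\paragraph{Our Results and Contribution}
The simplification rests on one observation. The search that assigns points to
centers also produces a swap, and the incoming points of this swap are at
least as far from the remaining centers as the assignment is expensive. Thus
an expensive assignment always lets us spread the centers out, while $k+1$
points cannot be spread beyond twice the optimal radius.
\begin{itemize}
\item We prove that a local search, from an arbitrary start, returns at most
$k$ centers that satisfy all CL and ML constraints within twice the optimal
radius (Thm.~\ref{thm:main}). This is the full guarantee claimed by Jia et
al., with a smaller runtime. Parts (i), (ii) and (iv) above disappear, and (iii)
becomes one search whose output need not be proved optimal in any sense.

\item We show that Thm.~9 of Jia et al.\ is false as a statement about their
particular algorithm (Prop.~\ref{prop:counter}). That literal statement is
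therefore not what we prove: we keep the problem and the guarantee, and change
the local search. The counterexample plays no role in the proof of
Thm.~\ref{thm:main}.
\end{itemize}

\section{Preliminary}

Let $P$ be a set of $n$ points with a metric $d$, and let $k\ge1$ be an
integer.

\paragraph{Constrained (CL/ML) $k$-Center}
We are given a family $\mathcal{X}$ of disjoint ML sets and a family
$\mathcal{Y}$ of disjoint CL sets, with $|Y|\le k$ for all $Y\in\mathcal{Y}$.
A \emph{feasible solution} consists of a set $C\subseteq P$ of at most $k$
centers and a map $\sigma:P\to C$ that fixes each center, is constant on each
ML set, and is injective on each CL set. Its \emph{radius} is
$\max_{p\in P}d(p,\sigma(p))$, and $\opt$ denotes the least radius. We fix an
optimal solution. By the triangle inequality, its clusters have diameter at
most $2\opt$.

The \emph{block} $X(p)$ is the ML set containing $p$, or $\{p\}$ if there is
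none. As in the earlier work, each block is treated as one point, and we
understand the CL sets to be disjoint after this contraction. That is, each
block contains at most one point of $\bigcup_{Y\in\mathcal{Y}}Y$.\footnote{%
Disjointness before contraction permits no approximation ratio unless
$\mathcal{P}=\mathcal{NP}$. Given a graph, create a CL pair $\{u_e,v_e\}$ for
each edge $e=uv$ and an ML set $\{v_e:e\ni v\}$ for each vertex $v$. A
feasible solution exists exactly when the graph is $k$-colorable.}

Let $V$ contain one point from each block, namely its CL point if it has one.
We regard the other points of $V$ as singleton CL sets, so that $\mathcal{Y}$
partitions $V$. For distinct $p,q\in V$, put
\[
\delta(p,q)=
\begin{cases}
\infty & \text{if $p$ and $q$ lie in the same CL set,}\\
\max\{d(x,y):x\in X(p),\ y\in X(q)\} & \text{otherwise.}
\end{cases}
\]

An \emph{assignment} to $C\subseteq V$ is a map $\sigma:V\to C$ that fixes
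each center and is injective on each CL set. Its cost is
$\cost(\sigma)=\max_{p\in V\setminus C}\delta(p,\sigma(p))$, or $0$ if $C=V$.
We extend $\sigma$ to $P$ by sending all of $X(p)$ to $\sigma(p)$. If
$|C|\le k$, this is a feasible solution. The block of a center lies in an
optimal cluster, and so
\begin{equation}\label{eq:radius}
\text{radius}\ \le\ \max\{\cost(\sigma),\,2\opt\}.
\end{equation}
In particular, $C=V$ is a $2$-approximation if $|V|\le k$. From now on we
assume $|V|>k$.

\begin{lem}\label{lem:pigeon}
Among any $k+1$ points of $V$ there are two, $u$ and $v$, with
$\delta(u,v)\le2\opt$.
\end{lem}
\begin{proof}
Two of the points share an optimal cluster. They are not in the same CL set,
and that cluster contains both of their blocks.
\end{proof}

\section{Approximation for CL/ML $k$-Center}

We first define the swaps and show how to find one. We then state the local
search and bound its ratio and its runtime.

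\subsection{Local Search for CL/ML $k$-Center}

\subsubsection*{Swaps and Their Gaps}

\begin{defn}[Swap]
Let $C\subseteq V$ with $|C|=k$. A \emph{swap} for $C$ is a pair $(R,S)$ such
that $R\subseteq C$, $S\subseteq Y\setminus C$ for some $Y\in\mathcal{Y}$, and
$|S|=|R|+1$. Its \emph{gap} is
\[
\min\{\delta(s,c): s\in S,\ c\in C\setminus R\}.
\]
\end{defn}

Every gap is finite. Indeed, $|C\cap Y|\le k-|S|<|C\setminus R|$, so
$C\setminus R$ has a point outside $Y$.

\begin{lem}\label{lem:swap}
For every $C\subseteq V$ with $|C|=k$, we can compute an assignment $\sigma$
to $C$ and a swap for $C$ whose gap is at least $\cost(\sigma)$.
\end{lem}
\begin{proof}
Set $\sigma(c)=c$ for all $c\in C$, and insert the other points of $V$ one at
a time. To insert a point $p$ of the CL set $Y$, start from the swap
$(R,S)=(\emptyset,\{p\})$ and repeat the following step.
\begin{quote}
Choose $s\in S$ and $c\in C\setminus R$ that attain the gap, and call $s$ the
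\emph{parent} of $c$. If some $y\in Y$ is assigned to $c$, add $c$ to $R$ and
$y$ to $S$. Otherwise stop.
\end{quote}
The pair $(R,S)$ remains a swap. The gap is finite, so $c\notin Y$; hence
$\sigma(y)\ne y$, and $y$ is not a center. Also $y$ is new to $S$, because $p$
is unassigned and the other points of $S$ are assigned to $R$. As $S$ grows
inside $Y$, the search stops within $k$ steps.

It stops at a center that no point of $Y$ uses. Move the parent of this center
to it. Unless that parent is $p$, it vacates a center chosen earlier in the
search. Move the parent of the vacated center there, and continue until $p$ is
assigned. The map $\sigma$ is still injective on $Y$, and it is unchanged on
$C$ and outside $Y$.

Whenever a point $s$ is moved to a center $c$, the value $\delta(s,c)$ is the
gap of a swap that we have seen. So a swap of largest gap among those seen in
all insertions has gap at least $\cost(\sigma)$.
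\end{proof}

\subsubsection*{The Local Search Algorithm}

Alg.~\ref{alg:ls} keeps a set $W$ of $k+1$ points and the smallest gap $\rho$
returned so far. While two points of $W$ are closer than $\rho$, it drops one
of them, tries the other $k$ points as centers, and applies the resulting
swap. This restores $|W|=k+1$.

\begin{algorithm}[ht]
\caption{Local search for CL/ML $k$-center.}
\label{alg:ls}
\KwIn{An instance of CL/ML $k$-center and any $W\subseteq V$ with $|W|=k+1$.}
\KwOut{A set $C$ of $k$ centers and an assignment $\sigma$ to $C$.}
Set $\rho\gets\infty$\;
\While{$W$ contains distinct points $u,v$ with $\delta(u,v)<\rho$}{
  Set $C\gets W\setminus\{u\}$\;
  Compute $\sigma$ and $(R,S)$ for $C$ by Lem.~\ref{lem:swap}, and let $g$ be
  the gap of $(R,S)$\;
  \If{$g<\rho$}{Set $\rho\gets g$ and store $(C,\sigma)$\;}
  Set $W\gets(C\setminus R)\cup S$\;
}
Return the pair $(C,\sigma)$ stored last.
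\end{algorithm}

\subsection{Approximating CL/ML $k$-Center}

\begin{thm}\label{thm:main}
For every initial set and all choices made along the way, Alg.~\ref{alg:ls}
stops within $k$ rounds and returns a feasible solution with $|C|\le k$ and
radius at most $2\opt$.
\end{thm}
\begin{proof}
Call two points of $W$ a \emph{close pair} if their $\delta$-value is less
than $\rho$, and call a point \emph{crowded} if it belongs to a close pair. At
the end of a round, every pair of $W$ that meets $S$ has $\delta$-value at
least $g\ge\rho$. So every close pair lies in $C\setminus R$, and it was
already close before the round because $\rho$ never increases. Thus no point
becomes crowded, and $u$ ceases to be crowded. At most $k+1$ points are
crowded initially and a round requires two, so there are at most $k$ rounds.

At termination $W$ has no close pair, so $\rho\le2\opt$ by
Lem.~\ref{lem:pigeon}. In particular, some pair $(C,\sigma)$ was stored. The
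last one has $|C|=k$ and $\cost(\sigma)\le\rho\le2\opt$, and
\eqref{eq:radius} completes the proof.
\end{proof}

\begin{lem}\label{lem:time}
Alg.~\ref{alg:ls} runs in time $O(n^2+nk^3)$.
\end{lem}
\begin{proof}
Tabulating $\delta$ takes $O(n^2)$ time. A search step in Lem.~\ref{lem:swap}
takes $O(k)$ time if each center remembers its $\delta$-nearest point of $S$.
There are at most $k$ steps per insertion, $n$ insertions per round, and $k$
rounds. Each test of the loop condition takes $O(k^2)$ time.
\end{proof}

\subsection{With or Without Knowing $\opt$}

Alg.~\ref{alg:ls} never refers to $\opt$, so no search for it is needed. The
threshold form of the guarantee is immediate: for every $\eta\ge2\opt$, the
same output has $|C|\le k$ and serves $P$ within radius $\eta$. Moreover,
$\sigma$ matches each $Y\setminus C$ into $C\setminus Y$ within distance
$\eta$, which is the definition of a DMS. If desired, the two-for-one swaps of
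\citet{jia2026} can be applied afterwards. They only decrease $|C|$, so they
end in a \emph{single-swap free} DMS, one that admits no such swap, of size at
most $k$.

Disjointness after contraction is needed only to extend $\sigma$ from $V$ to
$P$. If a feasible instance has blocks that meet several CL sets, put all CL
points into $V$. The same proof then gives at most $k$ centers that serve each
CL set separately, together with its blocks, within $2\opt$.

\section{A Counterexample for Two-for-One Swaps}

We now explain why the algorithm had to change. On an instance without ML
sets, Alg.~3 of \citet{jia2026} works as follows for a threshold $\eta$.
\begin{description}
\item[Stage 1(a).] Scan $P$ and open every point that is farther than $\eta$
from all current centers. Call the resulting set $C_1$.
\item[Stage 1(b).] For each CL set in turn, take a maximum matching to the
current centers using distances at most $\eta$, and open the unmatched points
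of the CL set. These new centers form $C_2$.
\item[Stage 2.] Replace two centers of $C_2$ by one CL point, as long as this
can be done with every CL set still served within $\eta$. Return
$C_1\cup C_2$.
\end{description}
The scanning orders and the choice of maximum matchings are left open.

\begin{prop}\label{prop:counter}
There is an instance with $15$ points, disjoint CL pairs, no ML sets and
$k=5$, on which a run of this algorithm with $\eta=2\opt$ returns six centers.
\end{prop}
\begin{proof}
For $i\in\{1,2,3\}$ and $j\in\{1,2\}$, take the five groups
\[
B_i=\{c_i,b_{i1},b_{i2}\},\qquad A_j=\{a_{1j},a_{2j},a_{3j}\},
\]
and the six CL pairs $Y_{ij}=\{a_{ij},b_{ij}\}$. The \emph{hub} of $B_i$ is
$b_{i2}$, and the hub of $A_j$ is $a_{1j}$. Two points of one group are at
distance $2$ if one of them is the hub, and at distance $4$ otherwise. Set
$d(c_i,a_{ij})=3$, and let all remaining distances be $5$. Only a triangle
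with sides $2,2,5$ could violate the triangle inequality. There is none,
because a triangle with two sides of length $2$ lies inside a group.

The groups, centered at their hubs, form a feasible solution of radius $2$,
which is the least distance between distinct points. Hence $\opt=2$ and
$\eta=4$. Note that every point within distance $4$ of a point of $Y_{ij}$
lies in $B_i\cup A_j$.

Let Stage 1(a) scan $c_1,c_2,c_3$ first. It opens exactly these three points.
Let Stage 1(b) treat the pairs $Y_{i1}$ first. The only center within reach of
$Y_{i1}$ is $c_i$. Match it to the nearer point $a_{i1}$, so that $b_{i1}$ is
opened. Each $Y_{i2}$ is then matched completely, $a_{i2}$ to $c_i$ and
$b_{i2}$ to $b_{i1}$. We now have six centers, two in each $B_i$.

Remove any two centers and add any one point. At most five centers remain, so
some $B_i$ contains at most one. At most one center lies in $A_1\cup A_2$, so
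some $A_j$ contains none. The two points of $Y_{ij}$ therefore have at most
one center within reach. Hence Stage 2 has no move, and all six centers are
returned.
\end{proof}

The proof of Thm.~9 in \citet{jia2026} treats $C_2$ as a single-swap free DMS
for the optimal clusters that $C_1$ misses. Here those clusters are $A_1$ and
$A_2$, and no point of $C_2$ is within $\eta$ of either. With each $c_i$
viewed as a singleton CL set, the six centers also contradict their Lem.~8,
which bounds the size of every single-swap free DMS by $k$. At their next
candidate threshold, $\eta=6$, the same choices return $\{c_1,b_{11}\}$, whose
radius is $5>2\opt$.

The example survives two natural modifications. If Stage 1(a) is seeded with a
largest CL set, add a CL triple whose points are at distance $5$ from each
other and from everything else, and raise $k$ by three. If a swap may add up
to $t\ge1$ points while removing more, let $i$ range over $m>t+1$ values and
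$j$ over $t+1$ values. The same argument leaves the search stuck at $2m$
centers, although $k=m+t+1$ suffice.

\section{Conclusion}

Local search achieves ratio $2$ for $k$-center with ML sets and disjoint CL
sets. Shrinking a feasible center set by swaps of bounded size can stall above
$k$ centers. Spreading out $k+1$ points always succeeds within $k$ swaps, and
its analysis needs only an augmenting-path search and the pigeonhole
principle.

\end{document}
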